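\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathcal{P}^{\mathrm{full}}}
\newcommand{\Pa}{\mathcal{P}^{\mathrm{aff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sdp}{sdp}

\title[Sharp Bounds on the Loss of Affine Decision Rules]
{Sharp Bounds on the Loss of Affine Decision Rules in Robust Two-Stage Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

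\begin{document}

\begin{abstract}
In this paper, we ask how far the uncertainty set of a robust two-stage multiobjective problem must be shrunk before affine decision rules attain every objective vector that arbitrary rules attain on the original set.
We determine the best factors in terms of the number $m$ of second-stage variables: $\sqrt{m+1}$ for ellipsoids, $2m+1$ for centrally symmetric sets, and $m+1+m\gamma$ for sets of asymmetry at most $\gamma$.
They do not depend on the numbers of objectives, constraints and uncertain parameters, and they require no sign conditions.
The ellipsoidal case rests on a new existence theorem for nonnegative random vectors with prescribed mean and covariance.
For SOS-convex data, two moment-SDPs of the same size then bound the fully adjustable Pareto front from both sides.
\end{abstract}

\maketitle

\section{Introduction}

Many planning problems have several conflicting criteria and uncertain data, and allow a part of the decision to be postponed until the data are known.
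Adjustable robust optimization models the postponed decision as a function of the uncertain parameter.
Optimizing over all such functions is intractable in general, so one usually optimizes over affine functions \cite{BGGN}.
In a multiobjective problem, this replaces the true Pareto front by a more conservative one.

Recently, Jiang, Hong and Yang \cite{JHY} considered the problem
\begin{align*}
\min_{x\in\R^n,\ y(\cdot)}\quad
&\Bigl(\sup_{u\in U}\{f_1(x,u)+v_1^\top y(u)\},\ldots,\sup_{u\in U}\{f_p(x,u)+v_p^\top y(u)\}\Bigr)
\tag{UTCP}\label{UTCP}\\
\text{s.t.}\qquad
&g_j(x,u)+\theta_j^\top y(u)\le 0,\quad j=1,\ldots,q,\ \forall u\in U,
\end{align*}
written here with worst-case objectives.
The rule $y:U\to\R^m$ is arbitrary, the vectors $v_r,\theta_j\in\R^m$ are fixed, and
\[
f_r(x,u)=f_r^0(x)+\sum_{\ell=1}^s u_\ell f_r^\ell(x),\qquad
g_j(x,u)=g_j^0(x)+\sum_{\ell=1}^s u_\ell g_j^\ell(x)
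\]
with polynomials $f_r^\ell,g_j^\ell$.
The uncertainty set is a nonempty bounded spectrahedron
\[
U=\Bigl\{u\in\R^s \Bigm| H(u):=H_0+\sum_{\ell=1}^s u_\ell H_\ell\succeq0\Bigr\},
\]
where the $H_\ell$ are symmetric $k\times k$ matrices.
The results of \cite{JHY} concern the restriction
\begin{equation}
\text{problem \eqref{UTCP} with }\ y(u)=y^0+Wu,\quad y^0\in\R^m,\ W\in\R^{m\times s}.
\tag{RTCP}\label{RTCP}
\end{equation}
They characterize its Geoffrion properly efficient solutions and, for SOS-convex data, compute them by an exact moment-SDP.
They do not say what these solutions reveal about the front of \eqref{UTCP} beyond an upper bound.

No general comparison of objective values is possible, since \eqref{RTCP} may be infeasible when \eqref{UTCP} is feasible.
We therefore compare sizes of uncertainty sets.
Fix a nominal point $\widehat u\in U$ and put
\[
U_\rho:=\widehat u+\rho\,(U-\widehat u),\qquad 0<\rho\le1.
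\]
The numerical example in \cite{JHY} has several objectives and constraints, an ellipsoidal set $U$, and a single second-stage variable.
It suggests the following question.
\emph{If there are only $m$ second-stage variables, is there a $\rho>0$ depending only on $m$ such that affine rules attain on $U_\rho$ every objective vector that arbitrary rules attain on $U$? What is the largest such $\rho$?}

Affine rules are exact when $U$ is a simplex \cite{BG}.
Lecl\`ere \cite{Lec}, using the theorem of Aubrun, Lami, Palazuelos and Pl\'avala \cite{ALPP}, showed that they are exact for all right-hand sides if and only if $U$ is a simplex or the dual cone of the recourse problem is simplicial.
The approximation guarantees in \cite{BB,BG} concern problems with sign conditions, and depend on the dimension and shape of $U$.
For an ellipsoid, placing a simplex between $U_{1/s}$ and $U$ gives $\rho=1/s$.
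If the feasible pairs $(u,y)$ form a centrally symmetric body, the projection theorem of Kadec and Snobar \cite{KS} gives $\rho=1/(1+\sqrt m)$.
Recourse systems rarely have this symmetry, and we shall see that this bound fails without it, even for symmetric $U$.
When the dual cone is a cone over a cube, related constants have been studied as degrees of measurement compatibility \cite{BJN}.
We know of no earlier bound for general recourse systems in terms of $m$ alone.

\subsection*{Contributions}
Our main results are the following.
\begin{itemize}
\item[(C1)]
If $-(U-\widehat u)\subseteq\gamma(U-\widehat u)$, then $\rho=1/(m+1+m\gamma)$ works.
This value is best possible for every $m\ge1$ and $\gamma\ge1$.
In particular, the answer for centrally symmetric sets is $1/(2m+1)$.
\item[(C2)]
If $U$ is an ellipsoid with center $\widehat u$, then $\rho=1/\sqrt{m+1}$ works, and this value is best possible for every $m\ge1$.
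The main tool is a new sufficient condition for a matrix to be the covariance of a nonnegative random vector with a given mean.
\item[(C3)]
Under SOS-convexity, the moment-SDP of \cite{JHY}, solved over $U_\rho$ and over $U$, gives a lower and an upper bound for every positively weighted sum of the objectives of \eqref{UTCP}.
\end{itemize}

\subsection*{Outline}
Sect.~\ref{sect:2} fixes notation and reduces the question to one about multipliers.
Sect.~\ref{sect:3} treats general uncertainty sets.
Sect.~\ref{sect:4} treats ellipsoids and derives the moment-SDP bounds.
Each of these two sections ends with an example proving sharpness.
We conclude in Sect.~\ref{sect:5}.

\section{Preliminaries}\label{sect:2}

We write $\|\cdot\|$ for the Euclidean norm, $\langle X,Y\rangle=\tr(X^\top Y)$, and $\circ$ for the entrywise product.
For a square matrix $X$, the diagonal matrix with the same diagonal is $\Diag(X)$.
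The nonnegative and the strictly positive orthants are $\R^N_+$ and $\R^N_{++}$.
All random vectors take finitely many values.
Throughout, $V\subseteq\R^s$ is a nonempty compact convex set.

\begin{definition}[Upper images]
The set $\Pf(V)$ consists of all $t\in\R^p$ for which there exist $x\in\R^n$ and $y:V\to\R^m$ with
\begin{equation}\label{eq:upper}
f_r(x,u)+v_r^\top y(u)\le t_r,\qquad g_j(x,u)+\theta_j^\top y(u)\le0
\end{equation}
for all $r$, $j$ and $u\in V$.
The set $\Pa(V)$ is defined in the same way with $y$ affine.
\end{definition}

The Pareto fronts of \eqref{UTCP} and \eqref{RTCP} are the sets of minimal points of $\Pf(U)$ and $\Pa(U)$.
Our goal is the chain
\begin{equation}\label{eq:sandwich}
\Pa(U)\subseteq\Pf(U)\subseteq\Pa(U_\rho),
\end{equation}
whose first inclusion is trivial.

For fixed $x$ and $t$, the $N=p+q$ inequalities \eqref{eq:upper} have the form
\begin{equation}\label{eq:system}
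b_i(u)+d_i^\top y\le0,\qquad i=1,\ldots,N,
\end{equation}
with affine functions $b_i$ on $\R^s$ and vectors $d_i\in\R^m$.
We call \eqref{eq:system} \emph{solvable on $V$} if it has a solution $y(u)$ for each $u\in V$, and \emph{affinely solvable on $V$} if $y(\cdot)$ can be chosen affine.
We shall prove \eqref{eq:sandwich} without changing $x$, so convexity in $x$ is not needed until Corollary~\ref{cor:sdp}.
Let
\[
K:=\Bigl\{\nu\in\R^N_+\Bigm|\sum_i\nu_id_i=0\Bigr\}.
\]
If \eqref{eq:system} is solvable on $V$, then
\begin{equation}\label{eq:farkas}
\sum_i\nu_ib_i(u)\le0,\qquad\forall\nu\in K,\ \forall u\in V.
\end{equation}

\begin{definition}[Balanced family]
A family $(\mu_i,u^i)_{i=1}^N$ with $\mu_i\ge0$ and $u^i\in V$ is \emph{balanced on $V$} if
\[
\sum_i\mu_id_i=0,\qquad\sum_i\mu_id_i(u^i)^\top=0.
\]
\end{definition}

These are the balance conditions of \cite[Theorem~3.1]{JHY}.
The next lemma is a form of the known duality for affine rules; see \cite[Proposition~6]{Lec}.
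We include a proof.

\begin{lemma}\label{lem:dual}
System \eqref{eq:system} is affinely solvable on $V$ if and only if $\sum_i\mu_ib_i(u^i)\le0$ for every family that is balanced on $V$.
\end{lemma}

\begin{proof}
A family is balanced exactly when $\sum_i\mu_id_i^\top y(u^i)=0$ for all affine $y$.
This gives necessity.
We prove sufficiency by induction on $N$, the case $N=0$ being trivial.

Suppose that some $e\in\R^m$ satisfies $d_i^\top e\le0$ for all $i$, with at least one strict inequality.
The rows with $d_i^\top e=0$ have an affine solution by induction.
Since $V$ is compact, adding a large multiple of $e$ to this solution satisfies the remaining rows as well.

Suppose that there is no such $e$.
In the finite-dimensional space of $N$-tuples of affine functions on $V$, let $\mathcal N$ be the closed cone of nonpositive tuples.
Let $\mathcal A$ be the subspace of tuples $(d_i^\top y(\cdot))_i$ with $y$ affine.
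Then $\mathcal N\cap\mathcal A=\{0\}$, so $\mathcal N+\mathcal A$ is closed.
If there is no affine solution, then $(b_i)_i\notin\mathcal N+\mathcal A$.
Separation gives linear functionals $\phi_i$, nonnegative on nonnegative functions, such that $\sum_i\phi_i(b_i)>0$ and $\sum_i\phi_i(d_i^\top y(\cdot))=0$ for all affine $y$.
The nonnegative multiples of evaluations at points of $V$ form a closed convex cone, whose dual is the cone of nonnegative affine functions.
By the bipolar theorem, $\phi_i$ is $\mu_i\ge0$ times evaluation at some $u^i\in V$.
This family is balanced and has $\sum_i\mu_ib_i(u^i)>0$, a contradiction.
\end{proof}

\section{Sharp Bounds for General Uncertainty Sets}\label{sect:3}

A balanced family uses a separate scenario in each row, whereas \eqref{eq:farkas} uses one scenario in all rows.
We write the former as a sum of terms of the latter kind by differentiating the Wachspress coordinates of the cone $K$.
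Identity \eqref{eq:wachspress} below is a Gale-dual form of the linear precision of these coordinates, which is due to Wachspress and Warren \cite{Wac,War}.
We prove it in the form needed, with no general position assumption.

\begin{lemma}\label{lem:split}
Let $(\mu_i,u^i)_i$ be balanced on $V$.
Then there are finitely many vectors $\nu^B\in K$ and points $\bar u^B\in V+m(V-V)$ such that
\[
\mu_i=\sum_B\nu_i^B,\qquad\mu_iu^i=\sum_B\nu_i^B\,\bar u^B,\qquad i=1,\ldots,N.
\]
\end{lemma}

\begin{proof}
Discard the indices with $\mu_i=0$.
The set $V+m(V-V)=(m+1)V-mV$ increases with $m$, so we may assume that the $d_i$ span $\R^m$.
If $m=0$, then $K=\R^N_+$ and it suffices to split $\mu$ into its coordinates.
Let $m\ge1$.

For an index set $I$, let $C_I$ be the convex cone generated by $(d_i)_{i\in I}$, and write $\lambda_I:=\prod_{i\in I}\lambda_i$ for $\lambda\in\R^N$.
If $|I|=m$, put $\omega_I:=|\det(d_i)_{i\in I}|$, and call $I$ a \emph{basis} if $\omega_I>0$.
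A \emph{wall} is a linear hyperplane spanned by some of the $d_i$; for $m=1$ the only wall is $\{0\}$.
A point is \emph{generic} if it lies on no wall.
For generic $z$, define
\[
A_z(\lambda):=\sum_{I\text{ basis},\ z\in C_I}\omega_I\lambda_I .
\]

We first show that $A_z(\lambda)$ does not depend on $z$ when $\sum_i\lambda_id_i=0$.
Two generic points can be joined by a polygonal path that crosses one wall at a time.
Consider a crossing of a wall $\Pi$ at a point $z_0$ lying on no other wall.
The cones entered or left there are the $C_{J\cup\{i\}}$ such that $(d_j)_{j\in J}$ is a basis of $\Pi$, $z_0\in C_J$ and $d_i\notin\Pi$.
Near $z_0$, such a cone coincides with the closed side of $\Pi$ containing $d_i$.
Hence the contribution of each $J$ to the jump of $A_z(\lambda)$ is
\[
\pm\lambda_J\sum_i\lambda_i\det\bigl((d_j)_{j\in J},d_i\bigr)=0 .
\]

Fix a generic $z$ and write $A:=A_z$.
The $d_i$ span $\R^m$ and satisfy a relation with positive coefficients, so they generate $\R^m$ as a cone.
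By Carath\'eodory's theorem, $A(\mu)>0$.
Let $\mathcal B$ be the family of $(m+1)$-sets $B$ such that $z\in C_B$ and $(d_i)_{i\in B}$ satisfies a nonzero relation with nonnegative coefficients.
Since $z$ is generic, these vectors span $\R^m$, and the relation is unique up to scale.
By Cramer's rule, it is given by the vector $\eta^B\in K$ with $\eta_i^B=\omega_{B\setminus\{i\}}$ for $i\in B$ and $\eta^B_i=0$ otherwise.

Fix $i$.
For all small $\varepsilon>0$, the point $\varepsilon z-d_i$ is generic.
Given a basis $I$, write $z=\sum_{j\in I}\sigma_jd_j$ and $-d_i=\sum_{j\in I}\beta_jd_j$, and note that every $\sigma_j$ is nonzero.
For small $\varepsilon$, we have $\varepsilon z-d_i\in C_I$ if and only if
\[
\beta\ge0,\qquad\text{and}\qquad\sigma_j>0\ \text{ whenever }\beta_j=0 .
\]
The first condition says that $i\notin I$ and that $I\cup\{i\}$ carries a nonzero nonnegative relation.
Given the first, the second says that $\sigma+\tau\beta\ge0$ for some $\tau\ge0$, that is, $z\in C_{I\cup\{i\}}$.
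Thus $I\mapsto I\cup\{i\}$ is a bijection from the bases with $\varepsilon z-d_i\in C_I$ onto the sets $B\in\mathcal B$ with $\eta^B_i>0$.
Consequently, whenever $\sum_j\lambda_jd_j=0$,
\begin{equation}\label{eq:wachspress}
\sum_{B\in\mathcal B}\lambda_B\,\eta_i^B=\lambda_iA_{\varepsilon z-d_i}(\lambda)=\lambda_iA(\lambda).
\end{equation}

By the balance conditions, we may take $\lambda_j=\mu_j(1+h^\top u^j)$ with any $h\in\R^s$.
Divide \eqref{eq:wachspress} by $A(\lambda)$, and compare the values and the gradients of both sides at $h=0$.
This gives the two required identities with
\[
\nu^B:=\frac{\mu_B}{A(\mu)}\,\eta^B,\qquad
\bar u^B:=\sum_{j\in B}u^j-\sum_{I\text{ basis},\ z\in C_I}\frac{\omega_I\mu_I}{A(\mu)}\sum_{j\in I}u^j .
\]
The coefficients $\omega_I\mu_I/A(\mu)$ are nonnegative and sum to one.
Hence $\bar u^B\in(m+1)V-mV$.
\end{proof}

\begin{theorem}[General uncertainty]\label{thm:general}
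If system \eqref{eq:system} is solvable on $V+m(V-V)$, then it is affinely solvable on $V$.
Consequently, if $-(U-\widehat u)\subseteq\gamma(U-\widehat u)$ with $\gamma\ge1$, then \eqref{eq:sandwich} holds with
\[
\rho=\frac1{m+1+m\gamma}.
\]
\end{theorem}

\begin{proof}
Let $(\mu_i,u^i)_i$ be balanced on $V$.
Since the $b_i$ are affine, Lemma~\ref{lem:split} and \eqref{eq:farkas}, applied on $V+m(V-V)$, give
\[
\sum_i\mu_ib_i(u^i)=\sum_B\sum_i\nu_i^B\,b_i(\bar u^B)\le0 .
\]
The first assertion follows from Lemma~\ref{lem:dual}.
For the second, take $V=U_\rho$ and observe that
\[
(m+1)U_\rho-mU_\rho\subseteq\widehat u+\rho(m+1+m\gamma)(U-\widehat u)=U.\qedhere
\]
\end{proof}

For a strictly feasible pencil of order $k\ge2$, one can always take $\rho=1/(mk+1)$ by letting $\widehat u$ maximize $\log\det H(u)$ over $U$.
Indeed, $\tr(H(\widehat u)^{-1}H(u))=k$ for all $u$, so $H(u)\preceq kH(\widehat u)$ on $U$.
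This says that $\widehat u-(u-\widehat u)/(k-1)\in U$ for all $u\in U$, and so $\gamma=k-1$ is admissible.

The constant in Theorem~\ref{thm:general} cannot be improved, even for linear data and two objectives.

\begin{example}\label{ex:general}
Fix $m\ge1$, $\gamma\ge1$ and an integer $L\ge2$.
Identify $\R^s$ with the space of $(m+1)\times L$ matrices $u=(u_{ja})$ whose rows all have the same sum, denoted by $\sigma(u)$.
Let $e^{ja}$ be the matrix whose $j$-th row is the $a$-th unit vector and whose other entries equal $1/L$.
Put
\[
U:=\conv\{e^{ja},\,-e^{ja}/\gamma\mid 1\le j\le m+1,\ 1\le a\le L\},\qquad\widehat u:=0 .
\]
Then $-U\subseteq\gamma U$.
The set $U$ is a polytope with $0$ in its interior, hence a spectrahedron with a strictly feasible diagonal pencil.
Let $\beta:=\gamma+(1+\gamma)m/L$, and minimize $(x_1,x_2)$ subject to
\begin{align*}
(1+\gamma)u_{ja}-y_j(u)&\le0,&&j\le m,\ a\le L,\\
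(1+\gamma)u_{m+1,a}+\sum_{j=1}^my_j(u)-\beta\sigma(u)-x_1-x_2&\le0,&&a\le L.
\end{align*}

This system has a solution at $u$ if and only if
\[
x_1+x_2\ge(1+\gamma)\sum_{j=1}^{m+1}u_{ja_j}-\beta\sigma(u)\qquad\text{for all }a_1,\ldots,a_{m+1}.
\]
On the points $e^{ja}$, each linear form on the right takes exactly the values $1$ and $-\gamma$.
Its maximum over $U$ is therefore $1$, and $\Pf(U)=\{t\mid t_1+t_2\ge1\}$.

Let $y$ be an affine rule that is feasible on $U_\rho$.
For each $j$, the average of $e^{j1},\ldots,e^{jL}$ is the matrix $\bar e$ with all entries $1/L$.
Evaluate constraint $(j,a)$ at $\rho e^{ja}$ and average over $a$.
For $j\le m$ this gives $y_j(\rho\bar e)\ge(1+\gamma)\rho$, and for $j=m+1$ it then gives
\[
x_1+x_2\ge\rho\bigl((m+1)(1+\gamma)-\beta\bigr)=\rho\Bigl(m+1+m\gamma-\frac{(1+\gamma)m}{L}\Bigr).
\]
Thus, for every $\rho>1/(m+1+m\gamma)$, the chain \eqref{eq:sandwich} fails when $L$ is large.
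\end{example}

\section{Ellipsoidal Uncertainty and Moment-SDP Bounds}\label{sect:4}

For ellipsoids we use a different decomposition of the multipliers, one with a large covariance.
The closest earlier result that we know is the theorem of Ball and Prodromou \cite{BP}: if $\sum_ia_ia_i^\top=I$ and $Q\succeq0$, then some $x$ with $|a_i^\top x|\le1$ for all $i$ satisfies $x^\top Qx\ge\tr Q$.
Ivanov \cite[Sect.~5]{Iva} adapted their method to one-sided inequalities.
The next proposition treats one-sided inequalities and prescribes the mean and the covariance exactly.
Its proof does not use those results.

\begin{proposition}[Nonnegative vectors with prescribed moments]\label{prop:moment}
Let $\nu\in\R^N_+$ and $c\in\R^N_{++}$, and let $S$ be a symmetric matrix such that
\begin{equation}\label{eq:moment}
Sc=0,\qquad 0\preceq S\preceq\Diag(\nu\nu^\top+S).
\end{equation}
Then some random vector with values in $\R^N_+$ has mean $\nu$ and covariance matrix $S$.
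\end{proposition}

\begin{proof}
Fix $c$ and $\beta\ge0$.
Let $\mathcal D$ be the set of all pairs $(\nu,S)$ with $\nu\ge0$ and $c^\top\nu=\beta$ that satisfy \eqref{eq:moment}.
For such a pair, the matrix
\[
P:=\Diag(\nu\nu^\top+S)-S\succeq0
\]
has diagonal entries $\nu_i^2$.
Hence $|S_{ij}|\le\nu_i\nu_j$ for $i\ne j$, and $Sc=0$ gives $c_iS_{ii}\le\beta\nu_i$.
So $\mathcal D$ is compact, and the $i$-th row of $S$ vanishes when $\nu_i=0$.

We must show that, for $(\nu,S)\in\mathcal D$, the point $(\nu,\nu\nu^\top+S)$ lies in the compact set
\[
\conv\{(\xi,\xi\xi^\top)\mid\xi\ge0,\ c^\top\xi=\beta\}.
\]
It suffices to prove the following claim: \emph{if $Q$ is symmetric and $\psi$ is a strictly convex quadratic polynomial, then every maximizer over $\mathcal D$ of
\[
\Phi(\nu,S):=\psi(\nu)+\langle Q,\nu\nu^\top+S\rangle
\]
has $S=0$.}
Indeed, taking $\psi(\nu)=g^\top\nu+\varepsilon\|\nu\|^2$ and letting $\varepsilon\to0$ then shows that no linear functional $(g,Q)$ strictly separates the point from the set.

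Suppose that $(\nu,S)$ is a maximizer with $S\ne0$.
We keep the coordinates with $\nu_i=0$ equal to zero and delete them.
The setting is invariant under $(\nu,S,c)\mapsto(T\nu,TST,T^{-1}c)$ for positive diagonal $T$.
So we may assume that
\[
\nu\in\R^N_{++},\qquad\Diag(\nu\nu^\top+S)=I,\qquad P=I-S .
\]
Let $\mathcal R\subseteq c^\perp$ be the range of $S$, and let $\mathcal S$ be the space of symmetric matrices with range in $\mathcal R$.
We construct a random perturbation inside $\mathcal D$ that increases $\Phi$ on average.

\medskip\noindent\textbf{Step 1 (A trace inequality).}
The nonnegative matrix $S\circ S$ has row sums $(S^2)_{ii}\le S_{ii}=1-\nu_i^2<1$.
Thus $I-S\circ S$ is invertible.
For $h\in\mathcal R$, let $\delta$ solve
\begin{equation}\label{eq:delta}
\delta=2\,\nu\circ h+(S\circ S)\delta .
\end{equation}
Let $\Delta_h$ be the diagonal matrix with diagonal $\delta$, which depends linearly on $h$, and put
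\[
\Lambda_h:=S\Delta_hP\Delta_hS\succeq0 .
\]
We have $I-S\circ S=2\Diag(P)-P\circ P$.
With $\chi:=(P\circ P)\delta$, equation \eqref{eq:delta} therefore reads $h_i=\nu_i\delta_i-\chi_i/(2\nu_i)$.
Squaring and summing, and then using $I-P=S\succeq S^2$, we obtain
\begin{equation}\label{eq:trace}
\|h\|^2\ge\sum_i\nu_i^2\delta_i^2-\delta^\top\chi
=\tr(\Delta_hP\Delta_h)-\tr(P\Delta_hP\Delta_h)
=\tr(S\Delta_hP\Delta_h)\ge\tr\Lambda_h .
\end{equation}

\medskip\noindent\textbf{Step 2 (A random direction).}
Since $\Lambda_h$ is homogeneous quadratic in $h$, there is a linear map $\Lambda:\mathcal S\to\mathcal S$ with $\Lambda(hh^\top)=\Lambda_h$.
It preserves positive semidefiniteness.
By \eqref{eq:trace}, $\tr\Lambda(X)\le\tr X$ for $X\succeq0$.
Hence
\[
X\longmapsto\Lambda(X)+\bigl(1-\tr\Lambda(X)\bigr)\frac{S}{\tr S}
\]
maps the compact convex set $\{X\in\mathcal S\mid X\succeq0,\ \tr X=1\}$ into itself.
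It has a fixed point $\Sigma$, and then
\[
\Gamma:=\Sigma-\Lambda(\Sigma)\succeq0 .
\]
From now on, $h$ is a random vector in $\mathcal R$ with $\E h=0$ and $\E hh^\top=\Sigma$.

The linear map $X\mapsto X-S\Diag(X)S$ of $\mathcal S$ into itself is injective.
Indeed, the diagonal of an element of its kernel is annihilated by $I-S\circ S$, so it vanishes, and then so does the element.
We can therefore define $B_h\in\mathcal S$ by
\begin{equation}\label{eq:B}
B_h-S\Diag(B_h)S=hh^\top-\Lambda_h-\Gamma .
\end{equation}
The right-hand side has mean zero, so $\E B_h=0$.

\medskip\noindent\textbf{Step 3 (The perturbation).}
For small $\tau>0$, put
\[
\nu_\tau:=\nu+\tau h,\qquad S_\tau:=S+\tau S\Delta_hS+\tau^2(B_h-hh^\top).
\]
Then
\[
\nu_\tau\nu_\tau^\top+S_\tau=\nu\nu^\top+S+\tau\bigl(\nu h^\top+h\nu^\top+S\Delta_hS\bigr)+\tau^2B_h .
\]
This matrix has mean $\nu\nu^\top+S$.
By \eqref{eq:delta}, its diagonal part is
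\[
D_\tau:=I+\tau\Delta_h+\tau^2\Diag(B_h).
\]
Write $S=FF^\top$ with $F$ of full column rank.
Since $F^\top F\preceq I$,
\[
\widehat S_\tau:=F\bigl(I+F^\top(D_\tau^{-1}-I)F\bigr)^{-1}F^\top
\preceq F\bigl(F^\top D_\tau^{-1}F\bigr)^{-1}F^\top\preceq D_\tau .
\]
The last inequality holds because multiplying the middle matrix by $D_\tau^{-1/2}$ on both sides gives an orthogonal projection.
Expanding the inverses and using \eqref{eq:B}, we find
\begin{align*}
\widehat S_\tau
&=S+S(D_\tau-I)S-S(D_\tau-I)P(D_\tau-I)S+O(\tau^3)\\
&=S+\tau S\Delta_hS+\tau^2\bigl(S\Diag(B_h)S-\Lambda_h\bigr)+O(\tau^3)
=S_\tau+\tau^2\Gamma+O(\tau^3).
\end{align*}
As $\Gamma\succeq0$, it follows that $D_\tau-S_\tau\succeq-C\tau^3I$ for some constant $C$.

Let $S'_\tau:=(1-\tau^{5/2})S_\tau$.
Since $\nu\in\R^N_{++}$, for small $\tau$ we have
\[
\Diag(\nu_\tau\nu_\tau^\top+S'_\tau)-S'_\tau
=(1-\tau^{5/2})(D_\tau-S_\tau)+\tau^{5/2}\Diag(\nu_\tau\nu_\tau^\top)\succeq0 .
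\]
Moreover, $S'_\tau\in\mathcal S$ and $S$ is positive definite on $\mathcal R$, so $S'_\tau\succeq0$ and $S'_\tau c=0$.
Also $\nu_\tau\ge0$ and $c^\top\nu_\tau=\beta$.
Thus $(\nu_\tau,S'_\tau)\in\mathcal D$ for each of the finitely many values of $h$.
But
\[
\E\,\Phi(\nu_\tau,S'_\tau)=\Phi(\nu,S)+\tfrac12\tau^2\langle\nabla^2\psi,\Sigma\rangle+O(\tau^{5/2})>\Phi(\nu,S)
\]
for small $\tau$.
This contradicts maximality and proves the claim.
\end{proof}

Let $\mathcal L:=\{(\tau,u)\in\R^{1+s}\mid\|u\|\le\tau\}$ be the Lorentz cone.
The next lemma combines Proposition~\ref{prop:moment} with two known normalizations.
One is the $\ell_1$ position of Lewis \cite{Lew}.
The other is centering by Lorentz transformations, as in the normal form of \cite{VDM}.
We derive both in the proof.

\begin{lemma}\label{lem:lorentz}
Let $N\ge1$, and let the column vectors $X_i=(c_i,a_i)$ and $Y_i=(\mu_i,w_i)$ in $\R^{1+s}$ satisfy
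\begin{itemize}
\item[(a)] $\sum_i\nu_iX_i\in\inte\mathcal L$ for every $\nu\in K\setminus\{0\}$;
\item[(b)] $Y_i\in\inte\mathcal L$ for every $i$, and $\sum_id_iY_i^\top=0$.
\end{itemize}
Then
\[
\sum_ia_i^\top w_i\le\sqrt{m+1}\,\sum_ic_i\mu_i .
\]
\end{lemma}

\begin{proof}
Write
\[
G:=\sum_iX_iY_i^\top=\begin{pmatrix}G_{00}&\bar w^\top\\ \bar a&M\end{pmatrix}.
\]
For nonzero $z'\in\mathcal L$, the vector $(Y_i^\top z')_i$ lies in $K\setminus\{0\}$ by (b).
Hence (a) gives
\begin{equation}\label{eq:positive}
z^\top Gz'>0,\qquad\forall z,z'\in\mathcal L\setminus\{0\}.
\end{equation}
In particular, $G_{00}>0$.
We must prove that $\varphi(G):=\tr M/G_{00}$ is at most $\sqrt{m+1}$.

\medskip\noindent\textbf{Case 1 (The centered case).}
Suppose that $\bar w=\sum_ic_iw_i=0$.
Let $z_i\in\R^\kappa$, $\kappa\le m+1$, be the coordinates of the vectors $(c_i,d_i)$ in a basis of their span.
Let $Z$ be the matrix with rows $z_i^\top$.
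By (a), no nonzero $\nu\ge0$ satisfies $Z^\top\nu=0$.
By Gordan's theorem, the range of $Z$ contains a vector of $\R^N_{++}$.
In particular, every $z_i$ is nonzero.

The function $T\mapsto\sum_i\mu_i\|Tz_i\|-\log|\det T|$ attains its minimum over the invertible matrices, because its first term is a norm.
After a change of basis, the minimum is attained at $T=I$.
The first-order condition is
\[
\sum_i\frac{\mu_i}{\|z_i\|}z_iz_i^\top=I,\qquad\text{whence}\qquad\sum_i\mu_i\|z_i\|=\kappa .
\]
Let $D$ be the diagonal matrix with $D_{ii}=\mu_i/\|z_i\|$, so that $Z^\top DZ=I$, and put
\[
S:=D-DZZ^\top D .
\]
Then $0\preceq S\preceq D$, $SZ=0$ and $S_{ii}=D_{ii}-\mu_i^2$.
In particular, $S$ annihilates a strictly positive vector and $D=\Diag(\mu\mu^\top+S)$.
Proposition~\ref{prop:moment} gives a random vector $\xi\ge0$ with mean $\mu$ and covariance $S$.
Since $SZ=0$, we have $Z^\top\xi=Z^\top\mu$ almost surely.
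This means that $\xi\in K$ and $\sum_ic_i\xi_i=G_{00}$.
By (a), $\|\sum_i\xi_ia_i\|\le G_{00}$.

Let $\Omega$ be the matrix with rows $w_i^\top$.
By (b) and $\bar w=0$, we have $Z^\top\Omega=0$, and so $SD^{-1}\Omega=\Omega$.
The random vector $\zeta:=\Omega^\top D^{-1}(\xi-\mu)$ therefore satisfies
\[
\E\,\xi\zeta^\top=\Omega,\qquad
\E\|\zeta\|^2=\tr(\Omega^\top D^{-1}\Omega)=\sum_i\frac{\|w_i\|^2\|z_i\|}{\mu_i}\le\kappa .
\]
It follows that
\[
\tr M=\sum_ia_i^\top w_i=\E\Bigl[\Bigl(\sum_i\xi_ia_i\Bigr)^{\!\top}\zeta\Bigr]\le G_{00}\,\E\|\zeta\|\le G_{00}\sqrt{m+1}.
\]

\medskip\noindent\textbf{Case 2 (The general case).}
We may assume that $\varphi(G)>1$.
Let $\mathcal G$ be the group of linear maps preserving both $\mathcal L$ and the form $\tau^2-\|u\|^2$.
It is a closed set of matrices, stable under transposition.
Each $A\in\mathcal G$ is a hyperbolic rotation composed with orthogonal maps of $\R^s$.
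So, for some $\vartheta\ge0$, its singular values are $e^\vartheta,1,\ldots,1,e^{-\vartheta}$, and $A_{00}=\cosh\vartheta$.

For $A,A'\in\mathcal G$, replacing $X_i$ by $AX_i$ and $Y_i$ by $A'Y_i$ preserves (a) and (b), and replaces $G$ by $AGA'^\top$.
We show that
\[
\varphi^*:=\sup_{A,A'\in\mathcal G}\varphi(AGA'^\top)>1
\]
is attained.
Otherwise, there is a maximizing sequence along which $A$ or $A'$ tends to infinity.
Along a subsequence, $A/A_{00}$ and $A'/A'_{00}$ converge to matrices $\bar A$ and $\bar A'$, at least one of which has rank one.
Both limits have corner entry $1$, and they and their transposes map $\mathcal L$ into $\mathcal L$.
By \eqref{eq:positive}, $\bar G:=\bar AG\bar A'^\top$ has a positive corner entry, so $\varphi(\bar G)=\varphi^*$.
The matrix $\bar G$ has rank one, and its first row and first column lie in $\mathcal L$.
Thus $\bar G=\bar G_{00}(1,a)(1,w)^\top$ with $\|a\|,\|w\|\le1$.
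This gives $\varphi^*=a^\top w\le1$, a contradiction.

It is therefore enough to treat the case $\varphi(G)=\varphi^*$.
For $e\in\R^s$, let $J=\left(\begin{smallmatrix}0&e^\top\\ e&0\end{smallmatrix}\right)$, so that $\exp(\tau J)\in\mathcal G$.
The derivatives of $\varphi(\exp(\tau J)G)$ and $\varphi(G\exp(\tau J))$ vanish at $\tau=0$.
Since $e$ is arbitrary, this yields
\[
\bar w=\varphi^*\bar a,\qquad\bar a=\varphi^*\bar w .
\]
As $\varphi^*>1$, we get $\bar w=0$, and Case~1 applies.
\end{proof}

\begin{theorem}[Ellipsoidal uncertainty]\label{thm:ellipsoid}
Let $U$ be an ellipsoid with center $\widehat u$, and let
\[
\rho=\frac1{\sqrt{m+1}} .
\]
If system \eqref{eq:system} is solvable on $U$, then it is affinely solvable on $U_\rho$.
Consequently, \eqref{eq:sandwich} holds.
\end{theorem}

\begin{proof}
After an affine change of the parameter, $U$ is the unit ball and $\widehat u=0$.
Write $b_i(u)=a_i^\top u-c_i$.
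By \eqref{eq:farkas}, $\sum_i\nu_i(c_i,a_i)\in\mathcal L$ for all $\nu\in K$.

Let $(\mu_i,\rho u^i)_i$, with $\|u^i\|\le1$ and $\mu\ne0$, be balanced on $U_\rho$.
Discard the rows with $\mu_i=0$.
For $0<\varepsilon<1$, the vectors
\[
X_i:=(c_i+\varepsilon,\,a_i),\qquad Y_i:=\mu_i\bigl(1,(1-\varepsilon)u^i\bigr)
\]
satisfy the hypotheses of Lemma~\ref{lem:lorentz}.
Letting $\varepsilon\to0$ in its conclusion gives
\[
\sum_i\mu_ib_i(\rho u^i)=\rho\sum_i\mu_ia_i^\top u^i-\sum_i\mu_ic_i\le0 .
\]
Lemma~\ref{lem:dual} completes the proof.
\end{proof}

We now return to the moment-SDP.
A polynomial $f$ is \emph{SOS-convex} if $z^\top\nabla^2f(x)z$ is a sum of squares in $(x,z)$.
Let $2d\ge2$ bound the degrees of the data, and let $W_\ell$ be the $\ell$-th column of $W$.
For $\alpha\in\R^p_{++}$, the program of \cite{JHY} is
\begin{align*}
\inf\quad&\sum_{r=1}^p\alpha_r\bigl[L(f_r^0)+v_r^\top y^0+\langle H_0,Z_r\rangle\bigr]
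\tag{$\mathrm{RTCP}^*_\alpha$}\label{SDP}\\
\text{s.t.}\quad
&L(f_r^\ell)+v_r^\top W_\ell+\langle H_\ell,Z_r\rangle=0,\quad
L(g_j^\ell)+\theta_j^\top W_\ell+\langle H_\ell,Z'_j\rangle=0,\\
&L(g_j^0)+\theta_j^\top y^0+\langle H_0,Z'_j\rangle\le0,\quad Z_r\succeq0,\quad Z'_j\succeq0,
\end{align*}
with constraints for all $r$, $j$ and $\ell\ge1$.
The variables are $y^0$, $W$, $Z_r$, $Z'_j$ and a linear functional $L$ on the polynomials of degree at most $2d$ that is nonnegative on squares and has $L(1)=1$.
Suppose that
\begin{equation}\label{eq:assumption}
\text{all $f_r(\cdot,u)$, $g_j(\cdot,u)$ with $u\in U$ are SOS-convex, and $H(u)\succ0$ for some $u$.}
\end{equation}
Then, by \cite[Theorem~4.2(i)]{JHY}, the value of \eqref{SDP} is $\inf\{\alpha^\top t\mid t\in\Pa(U)\}$.
Let $\sdp_\alpha(\rho)$ be the value of the same program for the pencil $H(\widehat u+(u-\widehat u)/\rho)$, which defines $U_\rho$.

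\begin{corollary}[Two-sided bounds]\label{cor:sdp}
Assume \eqref{eq:assumption}, and let $\rho$ be as in Theorem~\ref{thm:general} or Theorem~\ref{thm:ellipsoid}.
\begin{itemize}
\item[(i)] For every $\alpha\in\R^p_{++}$,
\[
\sdp_\alpha(\rho)\le\inf\{\alpha^\top t\mid t\in\Pf(U)\}\le\sdp_\alpha(1).
\]
\item[(ii)] Let $t^*$ be the objective vector of a Geoffrion properly efficient solution of \eqref{RTCP} over $U_\rho$.
Then some $\alpha\in\R^p_{++}$ satisfies $\alpha^\top t\ge\alpha^\top t^*$ for all $t\in\Pf(U)$.
\item[(iii)] If all $f_r$ and $g_j$ are linear forms in $(x,u-\widehat u)$, then $t/\rho\in\Pa(U)$ for every $t\in\Pf(U)$.
\end{itemize}
\end{corollary}

\begin{proof}
The pencil of $U_\rho$ is strictly feasible and $U_\rho\subseteq U$, so \eqref{eq:assumption} also holds for $U_\rho$.
Thus (i) follows from \eqref{eq:sandwich} and the quoted theorem.

A Geoffrion properly efficient solution of a convex problem minimizes a weighted sum with strictly positive weights; see \cite{Geo} or \cite[Proposition~4.1]{JHY}.
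So $t^*$ minimizes some such sum over $\Pa(U_\rho)\supseteq\Pf(U)$, which proves (ii).

For (iii), let $x$ and an affine rule $y$ attain $t$ on $U_\rho$.
Then $x/\rho$ and the affine rule $u\mapsto y(\widehat u+\rho(u-\widehat u))/\rho$ attain $t/\rho$ on $U$.
\end{proof}

In \cite[Example~4.1]{JHY}, we have $m=1$ and $U$ is a disc of radius $1/2$.
Solving the same programs with radius $1/(2\sqrt2)$ thus gives lower bounds that are valid for all decision rules on the original disc.

Our last example shows that the constant in Theorem~\ref{thm:ellipsoid} is optimal.
It is a biobjective version of the familiar sum of absolute values; compare \cite{CZ} and \cite[Example~2]{Lec}.

\begin{example}\label{ex:ellipsoid}
Let $s\ge m+1$, let $U$ be the unit ball, and let $\widehat u=0$.
Minimize $(x_1,x_2)$ subject to
\[
\pm u_j-y_j(u)\le0\quad(j\le m),\qquad
\pm u_{m+1}+\sum_{j=1}^my_j(u)-x_1-x_2\le0 .
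\]
A solution exists at $u$ exactly when $x_1+x_2\ge|u_1|+\cdots+|u_{m+1}|$.
Hence
\[
\Pf(U)=\{t\mid t_1+t_2\ge\sqrt{m+1}\}.
\]
Let $y$ be an affine rule that is feasible on $U_\rho$.
Evaluate the $j$-th pair of constraints at $\pm\rho e_j$, where $e_j$ is the $j$-th unit vector, and average.
This gives $y^0_j\ge\rho$ for $j\le m$, and $x_1+x_2\ge\rho+\sum_jy^0_j$.
The constant rule $y_j=\rho$ attains these bounds, so
\[
\Pa(U_\rho)=\{t\mid t_1+t_2\ge(m+1)\rho\}.
\]
For $\rho=1/\sqrt{m+1}$ the two Pareto fronts coincide, and for every larger $\rho$ the chain \eqref{eq:sandwich} fails.
\end{example}

\section{Conclusion}\label{sect:5}

We measured the loss caused by affine decision rules through the size of the uncertainty set, and determined its worst case for every number $m$ of second-stage variables.
The factor is $\sqrt{m+1}$ for ellipsoids and $m+1+m\gamma$ for sets of asymmetry at most $\gamma$.
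As a result, the moment-SDP for the affinely adjustable problem also gives an outer approximation of the fully adjustable upper image.
Our sharpness examples use $s\ge m+1$ in the first case and $s\to\infty$ in the second.
We have not determined the best factors as functions of both $m$ and $s$.

\begin{thebibliography}{99}

\bibitem{ALPP}
G.~Aubrun, L.~Lami, C.~Palazuelos, and M.~Pl\'avala.
Entangleability of cones.
\emph{Geom. Funct. Anal.}, 31:181--205, 2021.

\bibitem{BP}
K.~Ball and M.~Prodromou.
A sharp combinatorial version of Vaaler's theorem.
\emph{Bull. Lond. Math. Soc.}, 41:853--858, 2009.

\bibitem{BGGN}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Math. Program.}, 99:351--376, 2004.

\bibitem{BB}
D.~Bertsimas and H.~Bidkhori.
On the performance of affine policies for two-stage adaptive optimization: a geometric perspective.
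\emph{Math. Program.}, 153:577--594, 2015.

\bibitem{BG}
D.~Bertsimas and V.~Goyal.
On the power and limitations of affine policies in two-stage adaptive optimization.
\emph{Math. Program.}, 134:491--531, 2012.

\bibitem{BJN}
A.~Bluhm, A.~Jen\v{c}ov\'a, and I.~Nechita.
Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms.
\emph{Comm. Math. Phys.}, 393:1125--1198, 2022.

\bibitem{CZ}
X.~Chen and Y.~Zhang.
Uncertain linear programs: extended affinely adjustable robust counterparts.
\emph{Oper. Res.}, 57:1469--1482, 2009.

\bibitem{Geo}
A.~M. Geoffrion.
Proper efficiency and the theory of vector maximization.
\emph{J. Math. Anal. Appl.}, 22:618--630, 1968.

\bibitem{Iva}
G.~Ivanov.
Zong's problem on $2d$ half-spaces containing the unit ball.
arXiv:2609.38394, 2026.

\bibitem{JHY}
Y.~Jiang, Z.~Hong, and C.~Yang.
Optimality and exact moment-SDP formulations for robust two-stage convex polynomial multiobjective optimization.
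arXiv preprint, October 2026.

\bibitem{KS}
M.~I. Kadec and M.~G. Snobar.
Certain functionals on the Minkowski compactum.
\emph{Mat. Zametki}, 10:453--457, 1971.

\bibitem{Lec}
V.~Lecl\`ere.
When is affine recourse universally exact in two-stage robust linear programs?
arXiv:2612.13389, 2026.

\bibitem{Lew}
D.~R. Lewis.
Finite dimensional subspaces of $L_p$.
\emph{Studia Math.}, 63:207--212, 1978.

\bibitem{VDM}
F.~Verstraete, J.~Dehaene, and B.~De~Moor.
Local filtering operations on two qubits.
\emph{Phys. Rev. A}, 64:010101, 2001.

\bibitem{Wac}
E.~L. Wachspress.
\emph{A Rational Finite Element Basis}.
Academic Press, New York, 1975.

\bibitem{War}
J.~Warren.
Barycentric coordinates for convex polytopes.
\emph{Adv. Comput. Math.}, 6:97--108, 1996.

\end{thebibliography}

\end{document}
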